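# The Number of Max–Min Fuzzy Rules Needed to Approximate a Hyperplane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klawonn and Klement proved that finitely many max–min rules with continuous, piecewise monotone fuzzy sets cannot separate two classes along the plane $x_1+x_2+x_3=0$. We drop all assumptions on the fuzzy sets and estimate the number of rules that an approximate solution requires. Consider a hyperplane that passes through the interior of the domain and involves all of $p\ge3$ variables. For all sufficiently small tolerances $\varepsilon$, the least number of rules lies between $\frac1{2000}p^{p-9}\ln(1/\varepsilon)$ and $(3p)^{p+1}\ln(1/\varepsilon)$. For hierarchical classifiers built from minima, maxima, comparisons and arbitrary functions of one variable, the least number of binary operations has order $p\ln(1/\varepsilon)$ under the same assumptions. In particular, such hierarchies cannot give an exact solution either.

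## 1 Introduction

Max–min fuzzy classifiers are well understood in two dimensions. Klawonn and Klement [9] showed that two rules reproduce any class boundary given by a monotone function, and Kuncheva [11] removed the monotonicity. In three dimensions the picture changes. The main result of [9], Theorem 3, states that no finite rule base with continuous, piecewise monotone fuzzy sets separates the two sides of the plane $x_1+x_2+x_3=0$. Von Schmidt and Klawonn [13] later showed, again under regularity assumptions on the fuzzy sets, that max–min classifiers decide locally on the basis of two attributes. The size of crisp descriptions of a given fuzzy classifier is studied in [5].

The negative results of [9, 13] do not say how many rules are needed when errors close to the boundary are tolerated. We study this question for completely arbitrary fuzzy sets. For a hyperplane that cuts the domain and involves all $p\ge3$ variables, and for sufficiently small tolerance $\varepsilon$, the answer is
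$$(\Theta(p))^p\,\ln(1/\varepsilon).$$
The upper bound is achieved with continuous, piecewise linear fuzzy sets, so it holds within the class considered in [9]. We also examine hierarchical classifiers, which were proposed in [9] as a possible remedy. As long as the layers pass on membership degrees or class labels, a hierarchy reduces the factor in front of the logarithm to order $p$, but it does not remove the logarithm.

Several of our tools come from other fields. Deciding the sign of a sum scale by scale is a standard idea in communication complexity [12, 14]. Bounds of order $p\log p$ for communication problems about sums of $p$ numbers appear in [1, 3, 14], and the use of a sumset inequality to limit the size of a product set goes back at least to [3]. That argument does not apply directly to fuzzy rules, because a rule may fire on both sides of the boundary and be overruled by other rules. Our main step, Lemma 5, overcomes this difficulty. It uses energy increments as in [6], Fourier smoothing as in [7], and Kneser's theorem [10]. The lower bound for hierarchies adapts a method of Chattopadhyay, Lovett and Vinyals [4].

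Section 2 fixes the notation and reduces the problem to a finite grid. Section 3 contains the construction and the main theorem. Hierarchical classifiers are treated in Section 4.

## 2 Formal Framework

We use the setting of [9] with two classes $P$ and $N$. The domain is $X=X_1\times\dots\times X_p$, where the $X_i$ are compact intervals of positive length. A rule base is a finite set of rules

$R$: If $x_1$ is $\mu_R^{(1)}$ and … and $x_p$ is $\mu_R^{(p)}$ then class is $C_R$,

with $C_R\in\{P,N\}$. The fuzzy sets $\mu_R^{(i)}:X_i\to[0,1]$ are arbitrary functions. Put
$$\mu_R(x)=\min_i\mu_R^{(i)}(x_i),\qquad \mu_C(x)=\max\{\mu_R(x)\mid C_R=C\},$$
where an empty maximum is $0$. The point $x$ receives class $P$ if $\mu_P(x)>\mu_N(x)$, class $N$ if $\mu_N(x)>\mu_P(x)$, and no class otherwise.

A classifier *solves* $f:X\to\mathbb R$ *with tolerance* $\varepsilon$ if it assigns $P$ wherever $f>\varepsilon$ and $N$ wherever $f<-\varepsilon$. Let $m_f(\varepsilon)$ be the least number of rules that achieves this.

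We call $f$ *additive* if $f(x)=g_1(x_1)+\dots+g_p(x_p)$, every $g_i$ is continuous and non-constant, and $f$ takes both signs on $X$. The main example is an affine function that depends on all variables and vanishes at an interior point of $X$.

Lower bounds will be proved on the grid $\{0,\dots,n-1\}^p$, $n\ge2$. Let $t$ be a most frequent value of the coordinate sum, and let $H$ be the set of grid points with sum $t$. There are at most $pn$ possible sums, so
$$|H|\ge n^{p-1}/p. \tag{1}$$
The *grid problem* is to assign $P$ to all grid points with sum at least $t$, and $N$ to all others.

**Lemma 1.** *For every additive $f$ there is $\rho>0$ with the following property. If $\varepsilon>0$ and $3\varepsilon n\le\rho$, there are maps $\pi_i:\{0,\dots,n-1\}\to X_i$ such that substituting them into any classifier that solves $f$ with tolerance $\varepsilon$ gives a solution of the grid problem.*

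*Proof.* The ranges of the $g_i$ are intervals of positive length, and $0$ is an interior point of their sum. Hence there are $z_i$ with $\sum z_i=0$ and $\rho>0$ such that the range of $g_i$ contains $[z_i-\rho,z_i+\rho]$. Choose $\pi_i(k)$ with
$$g_i(\pi_i(k))=z_i+3\varepsilon\Big(k-\frac{t-1/2}{p}\Big).$$
Then $f(\pi_1(k_1),\dots,\pi_p(k_p))=3\varepsilon(\sum k_i-t+\frac12)$. □

Throughout, a *box* is a product $B=B^1\times B^2\times\cdots$ of arbitrary sets, which need not be intervals.

## 3 Max–Min Rules

We begin with the construction. It uses periodic fuzzy sets, and their heights give coarse scales priority over fine ones.

**Lemma 2.** *Let $p\ge3$ and let $f$ be additive. For all sufficiently small $\varepsilon$, some rule base with continuous fuzzy sets and at most $(3p)^{p+1}\ln(1/\varepsilon)$ rules solves $f$ with tolerance $\varepsilon$. If $f$ is affine, the fuzzy sets can be taken piecewise linear.*

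*Proof.* Let $F=\max|f|$, $w_k=F(1+1/p)^{-k}$ and $s_k=w_k/(p+1)$, so that $w_{k+1}=ps_k$. We use one stage for each $k\ge0$ with $w_k>\varepsilon$. For $\varepsilon<F$ there are at most $(p+1)\ln(F/\varepsilon)+1$ stages.

Let $M=3(p+1)$. Let $\Psi$ be the $M$-periodic trapezoidal function that equals $1$ on $[0,1]$ and is positive exactly on $(-1/p,1+1/p)+M\mathbb Z$. Consider the vectors $a\in\{0,\dots,M-1\}^p$ whose sum is congruent modulo $M$ to one of $1,\dots,p+1$. For each of them, stage $k$ has a $P$-rule with the fuzzy sets
$$2^{-k}\,\Psi\big(g_i(x_i)/s_k-a_i\big),\qquad i=1,\dots,p,$$
and an $N$-rule defined in the same way from the functions $-g_i$. Thus a stage has $\frac23M^p\le\frac{2e}3(3p)^p$ rules. Since $\frac{2e}3(p+1)<3p$, the total is as claimed for small $\varepsilon$.

Let $f(x)>\varepsilon$, and choose $k$ with $w_{k+1}<f(x)\le w_k$. Then $p<f(x)/s_k\le p+1$, so $\sum_i\lfloor g_i(x_i)/s_k\rfloor\in\{1,\dots,p+1\}$. Hence some $P$-rule fires with degree $2^{-k}$. Rules of later stages have smaller degree.

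If an $N$-rule of a stage $j\le k$ had positive degree at $x$, we would have $-f(x)/s_j\in(0,2p+2)+M\mathbb Z$. This is impossible, since $-f(x)/s_j\in[-(p+1),0)$. So $x$ receives class $P$. The case $f(x)<-\varepsilon$ is symmetric. □

The lower bound needs three preparatory lemmas. The first rests on Kneser's theorem ([10], see also [8, Chapter I]). Write $\underline d$ for lower asymptotic density. The theorem says that if $A,B$ are sets of nonnegative integers with $\underline d(A+B)<\underline d(A)+\underline d(B)$, then $A+B$ differs in only finitely many elements from a union of residue classes to some modulus.

**Lemma 3.** *Let $r\ge4$ and $\tau,\zeta\in(0,1)$. There are an integer $L\ge1$ and a finite family $\mathcal I$ of nonempty subsets of $\{-L,\dots,L\}$, with $\sum_{I\in\mathcal I}1/|I|\le\zeta$, such that the following holds. Suppose that $\alpha_1,\dots,\alpha_r\in[\tau/2,1]$, that $\alpha_3+\dots+\alpha_r\ge1+\tau/2$, and that $G_1,\dots,G_r\subseteq\mathbb Z$ satisfy*
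$$|G_i\cap I|\ge\alpha_i|I|\qquad(i=1,\dots,r) \tag{2}$$
*for all $I\in\mathcal I$. Then there are $j_i\in G_i$ with $|j_i|\le L$ and $j_1+\dots+j_r=0$.*

*Proof.* We first build a countable family. Cut the nonnegative integers into consecutive blocks of lengths $k_0^2,(k_0+1)^2,\dots$. In addition, choose a nonempty finite subset of each progression $\{a-jd\mid j\ge0\}$ with $a\in\mathbb Z$ and $d\ge1$. If $k_0$ and the chosen subsets are large enough, the reciprocals of all the sizes sum to at most $\zeta$.

Suppose that (2) holds for this whole family. The nonnegative part $G_i^+$ of $G_i$ then has lower density at least $\alpha_i$. Form the sum $G_3^++\dots+G_r^+$ one term at a time. Since $\alpha_3+\dots+\alpha_r>1$, Kneser's theorem applies at some step. Therefore the sum contains an infinite progression $\{b+jd\mid j\ge0\}$. Take any $j_1\in G_1$. By (2), $G_2$ meets $\{-j_1-b-jd\mid j\ge0\}$. This gives a solution of $j_1+\dots+j_r=0$.

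The space of all tuples $(\alpha_1,\dots,\alpha_r,G_1,\dots,G_r)$ with admissible $\alpha_i$ is compact in the product topology. We have shown that it is covered by the open sets "(2) fails for $I$" and "there is a solution with all $|j_i|\le L$". A finite subcover gives $\mathcal I$ and $L$, and we enlarge $L$ if necessary. □

Next we record standard facts about smoothing on $\mathbb Z_n$. Norms and inner products refer to the uniform probability measure. Put $\chi_\xi(v)=\exp(2\pi\mathrm i\xi v/n)$ and $\hat g(\xi)=\langle g,\chi_\xi\rangle$.

For a symmetric random variable $W$ in $\mathbb Z_n$, let
$$T_Wg(v)=\mathbb E\,g(v+W),\qquad b_W(\xi)=\mathbb E\,\chi_\xi(W).$$
The operators $T_W$ are self-adjoint and commute, and $\widehat{T_Wg}=b_W\hat g$. We call $W$ *$M$-spread* if $b_W\ge0$ and $\sum_\xi b_W(\xi)\le M$. Finally, put $M(D,\delta)=\lceil2\pi/\delta\rceil^D$.

**Lemma 4.** *(a) Let $\Gamma\subseteq\mathbb Z_n$, $|\Gamma|\le D$ and $\delta>0$. There is a partition of $\mathbb Z_n$ into at most $M(D,\delta)$ cells on each of which every $\chi_\xi$, $\xi\in\Gamma$, varies by at most $\delta$. There is also an $M(D,\delta)$-spread $W$ that always satisfies $|\chi_\xi(W)-1|\le\delta$ for $\xi\in\Gamma$.*

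*(b) Let $W$ be $M$-spread, $|g|\le1$, $\delta>0$ and $u,v\in\mathbb Z_n$. If $|\chi_\xi(u)-\chi_\xi(v)|\le\delta$ whenever $|\hat g(\xi)|\ge\delta$, then*
$$|T_Wg(u)-T_Wg(v)|\le2\delta M.$$
*If instead $|\chi_\xi(u)-\chi_\xi(v)|\le\delta$ whenever $b_W(\xi)\ge\delta$, then*
$$|T_Wg(u)-T_Wg(v)|\le\delta M+2\sqrt{\delta M}.$$

*Proof.* (a) Divide the unit circle into $\lceil2\pi/\delta\rceil$ equal arcs, and classify $v$ by the arcs containing the values $\chi_\xi(v)$. Let $W$ be the difference of two independent uniform elements of a largest cell. Then $b_W\ge0$ and $\sum b_W=n\Pr(W=0)\le M(D,\delta)$.

(b) The difference is at most $\sum_\xi|\hat g(\xi)|\,b_W(\xi)\,|\chi_\xi(u)-\chi_\xi(v)|$. In the first case each term is at most $2\delta b_W(\xi)$. In the second case the terms with $b_W(\xi)\ge\delta$ contribute at most $\delta M$. By Cauchy–Schwarz and Parseval, the others contribute at most $2(\sum_{b_W<\delta}b_W^2)^{1/2}\le2\sqrt{\delta M}$. □

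Now let $\Pi=\{x\in\mathbb Z_n^r\mid x_1+\dots+x_r=t'\}$ for some $t'\in\mathbb Z_n$, and let $Y$ be uniform on $\Pi$. Any $r-1$ coordinates of $Y$ are independent and uniform.

For a partition $\mathcal Q$ of $\mathbb Z_n$ and $A\subseteq\mathbb Z_n$, let $A_{\mathcal Q}(v)=|A\cap c|/|c|$, where $c$ is the cell containing $v$. A point $x$ is *$\tau$-rich* for a box $B$ if
$$B^i_{\mathcal Q}(x_i)\ge\tau\quad(i=1,\dots,r)\qquad\text{and}\qquad\sum_{i=3}^rB^i_{\mathcal Q}(x_i)\ge1+\tau .$$
The next lemma says that, on average, a set avoided by a box has few points that are rich for it. The important feature is that one partition serves all the boxes, and that its size does not depend on their number.

**Lemma 5.** *For $r\ge4$, $J\ge1$ and $\tau,\gamma\in(0,1)$ there is $K$ such that the following holds for every prime $n>K$ and every $t'$. Let $(B_\omega,E_\omega)$ be a finite nonempty family in which $B_\omega\subseteq\mathbb Z_n^r$ is a box, $E_\omega\subseteq\Pi\setminus B_\omega$, and at most $J$ different sets occur among the $E_\omega$. Then there is a partition $\mathcal Q$ with at most $K$ cells such that*
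$$\operatorname*{avg}_\omega\ \Pr\big(Y\in E_\omega\text{ and $Y$ is $\tau$-rich for }B_\omega\big)\le\gamma .$$

*Proof.* The idea is to replace the sides of a box by smoothed versions and to sample these along a random arithmetic progression. At a rich point, Lemma 3 then finds a point of $\Pi$ in the smoothed box. Because the box avoids $E_\omega$, this can happen only rarely.

*Constants.* Put $\sigma=\tau/(4r)$ and $\zeta=\gamma\sigma^2/(2r)$. Take $L$ and $\mathcal I$ from Lemma 3, and choose $\eta>0$ with
$$\eta\big(1+3r\sigma^{-2}|\mathcal I|+(r+2)(2L+1)^r\sigma^{-r}\big)\le\gamma/2. \tag{3}$$
For an integer $k\ge1$ define successively
$$\begin{aligned}
\delta_1&=\eta/(rk^r),& M_1&=M\big((r+1)k/\delta_1^2,\ \delta_1\big),\\
\delta_2&=\eta/(2kLM_1),& M_2&=M\big(k/\delta_2^2,\ \delta_2\big),\\
\delta_3&=\eta^2/(9M_2),& M_3&=M\big(2LM_2/\delta_3,\ \delta_3\big).
\end{aligned}$$

*The partition.* For a partition $\mathcal Q$ and $E\subseteq\Pi$, let $\beta_{E,\mathcal Q}$ be the conditional probability of $Y\in E$ given the cells of $Y_1,\dots,Y_r$. Define the energy of $\mathcal Q$ as
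$$\sum_E\mathbb E\,\beta_{E,\mathcal Q}^2+\sum_{i=1}^r\operatorname*{avg}_\omega\big\|(B_\omega^i)_{\mathcal Q}\big\|_2^2,$$
where $E$ runs over the different sets $E_\omega$. The energy lies in $[0,J+r]$. Under refinement, each term increases by the squared $L^2$-distance between the old and the new conditional expectation.

Start with the trivial partition. If the current partition has $k$ cells and some refinement with at most $k\max\{2^r,M_3\}$ cells raises the energy by more than $\eta^2$, pass to that refinement. This stops after at most $(J+r)/\eta^2$ steps. Let $\mathcal Q$ be the final partition and $k$ its number of cells. Then $k\le K$ for some $K$ depending only on $r,J,\tau,\gamma$, and we take $K\ge2L$.

Fix $\omega$ and omit it from the notation. Regard $\beta=\beta_{E,\mathcal Q}$ as a function of tuples of cells, with value $0$ on tuples of probability zero. Richness also depends only on the tuple of cells.

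Refine $\mathcal Q$ by the $r$ sides of $B$, and let $\beta'$ be the corresponding conditional probability. Then $\mathbb E[\beta'1_B(Y)]=\Pr(Y\in E\cap B)=0$ and $\mathbb E(\beta-\beta')^2\le\eta^2$. Hence
$$\mathbb E[\beta\,1_B(Y)]\le\eta. \tag{4}$$

*Smoothing.* Consider the $(r+1)k$ functions $1_c$ and $1_{c\cap B^i}$, $c\in\mathcal Q$. Let $\Gamma$ consist of the frequencies at which one of them has a Fourier coefficient of modulus at least $\delta_1$. By Parseval, $|\Gamma|\le(r+1)k/\delta_1^2$. Take an $M_1$-spread $W$ from Lemma 4(a) for $\Gamma$ and $\delta_1$. For each of these functions $g$, all Fourier coefficients of $g-T_Wg$ have modulus at most $\delta_1$. Put
$$d_c=T_W1_c,\qquad\psi_c^i=\frac{T_W1_{c\cap B^i}}{d_c}\in[0,1],$$
with $\psi_c^i=0$ where $d_c=0$. Since $\sum_cd_c=1$, we may draw random cells $C_1,\dots,C_r$, independently given $Y$, with $\Pr(C_i=c\mid Y)=d_c(Y_i)$. Write $C=(C_1,\dots,C_r)$.

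For functions $\phi_1,\dots,\phi_r$ bounded by $1$ in modulus, we have
$$\mathbb E\prod_i\phi_i(Y_i)=\sum_\xi\chi_\xi(t')\prod_i\hat\phi_i(\xi).$$
By Cauchy–Schwarz and Parseval, this has modulus at most $\max_\xi|\hat\phi_j(\xi)|$ for each $j$. So applying $T_W$ to all factors of $\prod1_{c_i}(Y_i)$, or of $\prod1_{c_i\cap B^i}(Y_i)$, changes the expectation by at most $r\delta_1$. Summing over the $k^r$ tuples of cells and using (4) gives
$$\Pr(Y\in E,\ Y\text{ rich})\le\mathbb E\big[\beta(C)1_{\{C\text{ rich}\}}\big]+\eta, \tag{5}$$
$$\mathbb E\Big[\beta(C)\prod_i\psi^i_{C_i}(Y_i)\Big]\le2\eta. \tag{6}$$

*A random difference.* Apply Lemma 4(a) with $\delta_2$ to the frequencies at which some $1_c$ has a coefficient of modulus at least $\delta_2$. We obtain an $M_2$-spread variable $U$, which we take independent of $(Y,C)$. Its distribution does not depend on $\omega$.

By Lemma 4(b), $|d_c(v+U)-d_c(v)|\le2\delta_2M_1$ for all $v$. Therefore
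$$\sum_c|d_c(v+jU)-d_c(v)|\le\eta\qquad(v\in\mathbb Z_n,\ |j|\le L). \tag{7}$$
Let $|j_i|\le L$ and $\sum j_i=0$. Then $(Y_i+j_iU)_i$ is again uniform on $\Pi$. By (7), replacing the weights $d_{c_i}(Y_i)$ by $d_{c_i}(Y_i+j_iU)$ costs at most $r\eta$. So (6) yields
$$\mathbb E\Big[\beta(C)\prod_i\psi^i_{C_i}(Y_i+j_iU)\Big]\le(r+2)\eta. \tag{8}$$

*Averages along the progression.* Let $\Delta$ be the set of $\xi$ with $b_U(j\xi)\ge\delta_3$ for some $1\le j\le2L$. As $n>2L$ is prime, each $jU$ with $1\le|j|\le2L$ is $M_2$-spread, and $|\Delta|\le2LM_2/\delta_3$. Let $\mathcal Q^+$ be the common refinement of $\mathcal Q$ and the partition given by Lemma 4(a) for $\Delta$ and $\delta_3$. It has at most $kM_3$ cells and does not depend on $\omega$. By the choice of $\mathcal Q$,
$$\operatorname*{avg}_\omega\|B^i_{\mathcal Q^+}-B^i_{\mathcal Q}\|_2\le\eta\qquad(i=1,\dots,r). \tag{9}$$

Put $q_c^i=|B^i\cap c|/|c|$. Fix $i$ and let $s_c=\psi_c^i-q_c^i$. Then $|s_c|\le1$ and
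$$d_cs_c=T_W\big(1_c\,(1_{B^i}-B^i_{\mathcal Q})\big).$$
For distinct $j,j'\in\{-L,\dots,L\}$, inequality (7) gives
$$\begin{aligned}
\mathbb E\big[s_{C_i}(Y_i+jU)\,s_{C_i}(Y_i+j'U)\big]
&\le\eta+\sum_c\langle d_cs_c,\,T_{(j'-j)U}s_c\rangle\\
&=\eta+\langle1_{B^i}-B^i_{\mathcal Q},\,w\rangle,
\end{aligned}$$
where $w$ equals $T_{(j'-j)U}T_Ws_c$ on the cell $c$.

We have $|w|\le1$. By the second part of Lemma 4(b), $w$ varies by at most $\eta^2/9+2\eta/3\le\eta$ on each cell of $\mathcal Q^+$. The last inner product is therefore at most $\eta+\|B^i_{\mathcal Q^+}-B^i_{\mathcal Q}\|_2$. Together with (9), this shows that for $I\in\mathcal I$
$$\operatorname*{avg}_\omega\ \mathbb E\Big(\frac1{|I|}\sum_{j\in I}\psi^i_{C_i}(Y_i+jU)-q^i_{C_i}\Big)^2\le\frac1{|I|}+3\eta. \tag{10}$$

*Conclusion.* Call an outcome *bad* if the difference in (10) exceeds $\sigma$ in modulus for some $i$ and some $I\in\mathcal I$. By Chebyshev's inequality, the probability of a bad outcome, averaged over $\omega$, is at most $r\sigma^{-2}(\zeta+3\eta|\mathcal I|)$.

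Suppose that the outcome is not bad and that $C$ is rich. Then the sets
$$G_i=\{j\in\mathbb Z\mid\psi^i_{C_i}(Y_i+jU)\ge\sigma\}$$
satisfy (2) with $\alpha_i=q^i_{C_i}-2\sigma$, and these $\alpha_i$ meet the hypotheses of Lemma 3. So one of the at most $(2L+1)^r$ products $\prod_i\psi^i_{C_i}(Y_i+j_iU)$ in (8) is at least $\sigma^r$. Consequently
$$\operatorname*{avg}_\omega\mathbb E\big[\beta(C)1_{\{C\text{ rich}\}}\big]\le r\sigma^{-2}(\zeta+3\eta|\mathcal I|)+(r+2)(2L+1)^r\sigma^{-r}\eta .$$
The claim follows from (5) and (3). □

We can now prove the main result.

**Theorem 6.** *Let $p\ge3$ and let $f$ be additive. There is $\varepsilon_0>0$, depending on $f$ and its domain, such that for $0<\varepsilon<\varepsilon_0$*
$$\frac{p^{\,p-9}}{2000}\,\ln\frac1\varepsilon\ \le\ m_f(\varepsilon)\ \le\ (3p)^{p+1}\ln\frac1\varepsilon .$$
*The lower bound holds for arbitrary fuzzy sets. The upper bound is achieved with continuous fuzzy sets, which are piecewise linear if $f$ is affine.*

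*Proof.* The upper bound is Lemma 2. For the lower bound we show that, for all primes $n$ that are large in terms of $p$, a solution of the grid problem with $m$ rules satisfies
$$m\ge\frac{p^{p-9}}{36e^4}\ln n. \tag{11}$$
This suffices by Lemma 1. Indeed, $36e^4<2000$, and for small $\varepsilon$ there is a prime between $\rho/(12\varepsilon)$ and $\rho/(3\varepsilon)$.

Let $\mathcal S$ be the set of $N$-rules. It is nonempty because the origin has class $N$. For $x\in H$ put $h(x)=\mu_P(x)$. Then $\mu_S(x)<h(x)$ for all $S\in\mathcal S$. Choose a $P$-rule $R(x)$ and a coordinate $i_0=i_0(x)$ with
$$h(x)=\mu_{R(x)}(x)=\mu_{R(x)}^{(i_0)}(x_{i_0}).$$

*The case $p\le9$.* For $x\in H$ record $R(x)$, $i_0$ and $x_{i_0}$. For each $S\in\mathcal S$, record also a coordinate $i$ with $\mu_S^{(i)}(x_i)<h(x)$.

Suppose that two different points of $H$ have the same record. They then have the same value $h$. At their coordinatewise minimum the recorded $P$-rule has degree at least $h$, and every $N$-rule has degree less than $h$. This is a contradiction, because that point has sum less than $t$. By (1) we obtain $n^{p-1}/p\le mpn\,p^m$. For $3\le p\le9$ this implies $n\le81\cdot18^m$, and (11) follows for large $n$.

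From now on let $p\ge10$. We shall construct a much shorter record. Put
$$r=p-2,\quad\theta=(p-4)^{-(p-4)},\quad\gamma=\theta/p,\quad J=\lceil p^6/\gamma^2\rceil,\quad\tau=\theta/(2pJ).$$

*Step 1: Passing to boundedly many membership levels.* The *gaps* of a finite set $\mathcal A\subset\mathbb R$ are the components of $\mathbb R\setminus\mathcal A$. Taking quantiles of $h$, choose a set $\mathcal A_0$ of at most $J$ numbers, including $\max h$, such that each gap contains $h(x)$ for at most $|H|/J\le n^{p-1}/J$ points $x\in H$.

Call a gap $I$ of $\mathcal A_0$ *popular* for $(i,v)$ if $\mu_S^{(i)}(v)\in I$ for more than $\gamma m$ rules $S\in\mathcal S$. Let $u_{i,I}$ be the fraction of values $v$ for which this holds. Then $\sum_Iu_{i,I}\le1/\gamma$.

Call the coordinate $i$ *critical* at $x\in H$ if $h(x)$ lies in a gap that is popular for $(i,x_i)$. At most $n^{p-3}$ points of $H$ have prescribed values in two given coordinates. Hence the number of points at which two given coordinates $i\ne i'$ are both critical is at most
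$$n^{p-1}\sum_I\min\{1/J,\ u_{i,I}u_{i',I}\}\le\frac{n^{p-1}}{\sqrt J}\sum_I\sqrt{u_{i,I}u_{i',I}}\le\frac{n^{p-1}}{\gamma\sqrt J}\le\frac{n^{p-1}}{p^3}.$$
By (1), at least $n^{p-1}/(2p)$ points of $H$ have at most one critical coordinate.

For each such point choose a pair of coordinates that contains $i_0(x)$ and the critical coordinate, if there is one. At least $n^{p-1}/p^3$ points receive the same pair, and after renumbering this pair is $\{p-1,p\}$. Among these points, a set $E$ of at least $n^{r-1}/p^3$ points has the same values $v_{p-1},v_p$ in the last two coordinates. We keep these values fixed and regard $E$ as a subset of
$$\Pi=\{x\in\mathbb Z_n^r\mid x_1+\dots+x_r=t-v_{p-1}-v_p\}.$$
Then $\Pr(Y\in E)\ge p^{-3}$. On $E$ none of the coordinates $1,\dots,r$ is critical. Moreover, $R(x)$ determines $h(x)$ on $E$, since
$$h(x)=\min\big\{\mu_{R(x)}^{(p-1)}(v_{p-1}),\ \mu_{R(x)}^{(p)}(v_p)\big\}.$$

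For $S\in\mathcal S$ and $i\le r$ put
$$\kappa_S=\min\{\mu_S^{(p-1)}(v_{p-1}),\mu_S^{(p)}(v_p)\},\qquad\nu_S^i=\min\{\mu_S^{(i)},\kappa_S\}.$$
Add at most $J$ quantiles of the numbers $\kappa_S$ to $\mathcal A_0$, so that each gap of the resulting set $\mathcal A$ contains $\kappa_S$ for at most $m/J\le\gamma m$ rules.

Call $S$ *doubtful* at $x\in E$ if $h(x)$ and some $\nu_S^i(x_i)$ lie in the same gap of $\mathcal A$. At each point of $E$, at most $(r+1)\gamma m\le\theta m$ rules are doubtful.

Let $a(x)$ be the least element of $\mathcal A$ that is at least $h(x)$. For $a\in\mathcal A$ define the set $E_a$ and the box $B_{S,a}$ by
$$E_a=\{x\in E\mid a(x)=a\},\qquad B^i_{S,a}=\{v\mid\nu_S^i(v)\ge a\}.$$
They are disjoint, because $\mu_S(x)<h(x)\le a$ on $E_a$. If $S$ is not doubtful at $x$, then
$$\nu_S^i(x_i)\ge h(x)\iff x_i\in B^i_{S,a(x)}. \tag{12}$$

Apply Lemma 5 to the family $(B_{S,a},E_a)$, indexed by $\mathcal S\times\mathcal A$, with at most $2J$ different sets and with error $\theta/(2J)$. We obtain a partition $\mathcal Q$ with at most $K=K(p)$ cells such that
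$$\sum_{S\in\mathcal S}\Pr\big(Y\in E\text{ and $Y$ is $\tau$-rich for }B_{S,a(Y)}\big)\le\theta m. \tag{13}$$

*Step 2: The record.* Say that $S$ is *blocked only by $i$* at $x\in E$ if $\nu_S^i(x_i)<h(x)\le\nu_S^j(x_j)$ for all $j\le r$ with $j\ne i$. Define
$$i(S,x)=\begin{cases}1&\text{if }(B^2_{S,a(x)})_{\mathcal Q}(x_2)<\tau,\\2&\text{otherwise.}\end{cases}$$
Let $D(x)$ be the set of rules $S\in\mathcal S$ that are blocked only by $i(S,x)$ at $x$. The record of $x$ consists of $R(x)$, the cell of $x_2$, and $D(x)$.

We claim that two different points $x,x'\in E$ that agree in the coordinates $3,\dots,r$ have different records. We may assume that $R(x)=R(x')$ and that $x_2,x_2'$ lie in the same cell. Then $h(x)=h(x')=:h$, and $i(S,x)=i(S,x')$ for all $S$.

As integers, $x_1+x_2=x_1'+x_2'$, and by symmetry we may assume $x_1<x_1'$. The grid point $y=(x_1,x_2',x_3,\dots,x_r,v_{p-1},v_p)$ has sum less than $t$, so it has class $N$. Since $\mu_{R(x)}(y)\ge h$, some $S\in\mathcal S$ has $\mu_S(y)>h$. This rule has degree less than $h$ at both $x$ and $x'$. So it is blocked only by $2$ at $x$, and only by $1$ at $x'$. It therefore belongs to exactly one of $D(x)$ and $D(x')$, which proves the claim.

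*Step 3: The sets $D(x)$ are small.* Let $S\in D(x)$ be a rule that is not doubtful at $x$. Write $B=B_{S,a(x)}$ and $q_i=B^i_{\mathcal Q}(x_i)$. By (12), if $q_2<\tau$ then $x_2\in B^2$, and if $q_2\ge\tau$ then $x_i\in B^i$ for all $i\ne2$. So at least one of the following holds:

(i) $x$ is $\tau$-rich for $B$;

(ii) $x_i\in B^i$ and $q_i<\tau$ for some $i$;

(iii) $x_i\in B^i$ for all $i\ge3$, and $q_3+\dots+q_r<1+\tau$.

Case (i) is controlled by (13). For the other two cases, fix $S$. We bound the probability that $Y$ satisfies the condition with $B=B_{S,a}$ for *some* $a\in\mathcal A$.

For (ii), each pair $(a,i)$ contributes at most $\tau$. The total is at most $2Jr\tau\le\theta$.

For (iii), condition on the cells of $Y_3,\dots,Y_r$. These variables remain independent and are uniform in their cells. The sets $B^i_{S,a}$ grow as $a$ decreases. It is therefore enough to consider the least $a$ for which $q_3+\dots+q_r<1+\tau$, if there is one. By the inequality of arithmetic and geometric means, the conditional probability is at most
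$$q_3\cdots q_r\le\Big(\frac{1+\tau}{p-4}\Big)^{p-4}\le e\theta .$$

Adding the doubtful rules and the three cases, we obtain
$$\mathbb E\big[1_E(Y)\,|D(Y)|\big]\le(3+e)\theta m\le6\theta m.$$

*Step 4: Counting.* Put $\lambda=12p^3\theta$, which is less than $1$ for $p\ge10$. By Markov's inequality, at least $n^{r-1}/(2p^3)$ points of $E$ satisfy $|D(x)|\le\lambda m$. At least $n/(2p^3)$ of them agree in the coordinates $3,\dots,r$, and by Step 2 these have different records. An $m$-element set has at most $(e/\lambda)^{\lambda m}$ subsets of size at most $\lambda m$. Hence
$$\frac n{2p^3}\le mK\,(e/\lambda)^{\lambda m}.$$

If $m>\sqrt n$, then (11) holds for large $n$. Otherwise the last inequality gives $\lambda m\ln(e/\lambda)\ge\frac13\ln n$ for large $n$. Since $\ln(e/\lambda)\le p^2$ and $1/\theta\ge e^{-4}p^{p-4}$, we get
$$m\ge\frac{\ln n}{36p^5\theta}\ge\frac{p^{p-9}}{36e^4}\ln n.\qquad\square$$

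An exact solution would be a solution for every tolerance. Thus Theorem 6 contains Theorem 3 of [9], without its assumption of continuity and piecewise monotonicity. Nearly the same lower bound holds when the errors are measured by their volume and may occur anywhere.

**Corollary 7.** *Let $p\ge3$, let $f$ be affine and additive, and let $v>0$ be sufficiently small. Suppose that a rule base with measurable fuzzy sets classifies according to the sign of $f$ outside a set of volume at most $v$. Then it has at least $\frac1{2000}p^{p-10}\ln(1/v)$ rules.*

*Proof.* Take the grid of Lemma 1 with $6\varepsilon n\le\rho$. Translate it so that the values of $g_1,\dots,g_p$ change by independent uniform amounts from $[-\varepsilon/p,\varepsilon/p]$. The grid stays in $X$, and the signs of $f$ on it do not change.

The translated grid points are uniformly distributed over disjoint sets of volume $c\varepsilon^p$, where $c>0$ depends only on $f$. If $c\varepsilon^p=2v$, the expected number of misclassified grid points is at most $1/2$. So some translate gives a solution of the grid problem. Now apply (11) with a prime $n$ of order $v^{-1/p}$. □

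## 4 Hierarchical Classifiers

A *max–min network* is a finite sequence of real functions on $X$. Each member is one of the following:

- a variable $x_i$;
- an arbitrary function $\mathbb R\to\mathbb R$ applied to an earlier member;
- $\min\{u,v\}$, $\max\{u,v\}$ or $\operatorname{sign}(u-v)$ for earlier members $u,v$.

The last member has the form $\operatorname{sign}(u-v)$, and its values $1$ and $-1$ stand for $P$ and $N$. The *size* of the network is the number of members of the third kind.

A rule base with $m$ rules is a network of size at most $pm$. Any finite cascade of max–min rule bases is also a network, provided that the layers pass on membership degrees or class labels. Arbitrary fuzzy sets may be applied to these intermediate values. Arithmetic defuzzification between layers, such as the centre of gravity, is not covered.

Following [4], we measure a partition into rectangles by a sum of powers of their sizes. The splitting at a median in the next proof is also used in [2].

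**Lemma 8.** *Let $\varphi$ and $\psi$ be real functions on nonempty finite sets $A$ and $B$. Then $A\times B$ can be partitioned into boxes $Q$, on each of which $\operatorname{sign}(\varphi(a)-\psi(b))$ is constant, such that*
$$\sum_Q|Q|^{3/5}\le16\,(|A||B|)^{3/5}.$$

*Proof.* Give each element of $A$ weight $1/(2|A|)$ and each element of $B$ weight $1/(2|B|)$. If $A'\subseteq A$ and $B'\subseteq B$ have total weight $w$, then $|A'||B'|\le w^2|A||B|$.

Choose a weighted median of the values of $\varphi$ on $A'$ and $\psi$ on $B'$, taken together. Comparison with the median splits the two sets into $A_<,A_=,A_>$ and $B_<,B_=,B_>$. The sign is constant on each of the five boxes
$$A_<\times(B_=\cup B_>),\quad A_>\times(B_<\cup B_=),\quad A_=\times B_<,\quad A_=\times B_=,\quad A_=\times B_>.$$
By concavity, they contribute at most $5^{2/5}w^{6/5}(|A||B|)^{3/5}$ to the sum. The remaining boxes $A_<\times B_<$ and $A_>\times B_>$ each have weight at most $w/2$.

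Start with $A\times B$ and repeat this step on the nonempty remaining boxes. The process terminates, and at depth $k$ it treats at most $2^k$ boxes, each of weight at most $2^{-k}$. The claim follows from $5^{2/5}\sum_{k\ge0}2^{-k/5}<16$. □

**Theorem 9.** *Let $p\ge3$ and let $f$ be additive. For all sufficiently small $\varepsilon$, the least size of a max–min network that solves $f$ with tolerance $\varepsilon$ lies between $\frac p{60}\ln(1/\varepsilon)$ and $13p\ln(1/\varepsilon)$.*

*Proof.* Consider a network of size $q$ on a grid with $n$ points per axis. We claim that after $j$ binary operations the grid can be partitioned into boxes $B$ with
$$\sum_B|B|^{3/5}\le16^jn^{3p/5},$$
such that on each box every member computed so far is a function of a single variable.

This is clear for $j=0$, and unary operations preserve it. Suppose that the next operation combines $u$ and $v$. If they depend on different variables on a box, apply Lemma 8 to the two corresponding sides. Otherwise split the one relevant side into at most three parts. In both cases $\operatorname{sign}(u-v)$ becomes constant on each new box, so the result of the operation is $u$, $v$ or a constant there. This proves the claim. In particular,
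$$\text{the grid splits into at most }16^qn^{3p/5}\text{ boxes with constant output.} \tag{14}$$

Now apply Lemma 1 with $n=\lfloor\rho/(3\varepsilon)\rfloor$. A box containing two points of $H$ also contains their coordinatewise minimum, which has class $N$. So there are at least $|H|$ boxes. By (1) and (14),
$$4q\ge\Big(\frac{2p}5-1\Big)\log_2n-\log_2p\ge\frac p{15}\log_2n-\log_2p.$$
This gives the lower bound for small $\varepsilon$.

For the upper bound put $k_i=\lfloor p\,g_i(x_i)/\varepsilon\rfloor$. The sum $\sum k_i$ is positive if $f(x)>\varepsilon$ and negative if $f(x)<-\varepsilon$. For a suitable $\ell=\log_2(1/\varepsilon)+O_f(1)$, its absolute value is less than $2^{\ell-1}$. The leading bit of the sum modulo $2^\ell$ then shows whether it is negative.

The bits of $k_i$ modulo $2^\ell$ are functions of $x_i$. A full adder can be built from nine minima and maxima together with negations $u\mapsto1-u$. So $9(p-1)\ell$ operations compute the leading bit, and one comparison with $1/2$ gives the class. Since $9/\ln2<13$, the upper bound follows. □

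The same argument applies to curved boundaries. It extends the restriction to two attributes found in [13] to arbitrary fuzzy sets and to hierarchies, in the following quantitative form.

**Corollary 10.** *Let $f$ be continuously differentiable near an interior point $z$ of $X$. Suppose that $f(z)=0$ and that at least three partial derivatives of $f$ are nonzero at $z$. Then, as $\varepsilon\to0$, every max–min network that solves $f$ with tolerance $\varepsilon$ has size at least $\frac1{20}\log_2(1/\varepsilon)-O_f(1)$. In particular, no network classifies exactly according to the sign of $f$.*

*Proof.* Keep three variables with nonzero derivatives and fix the others at their values in $z$. After reflecting axes, we may assume that the three derivatives lie in an interval $[a,b]$ with $a>0$ on a small cube centred at $z$. Take a grid of spacing $\varepsilon$ in this cube. It has $n$ points per axis, where $n$ has order $1/\varepsilon$.

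Call a grid point *close* if $\varepsilon<f\le(1+b)\varepsilon$ there. Consider the grid lines in the third direction that pass through a sufficiently small fixed neighbourhood of $z$. For small $\varepsilon$, the function $f$ increases along each of them from a negative value to a value above $\varepsilon$, in steps of at most $b\varepsilon$. So there are at least $cn^2$ close points, with $c>0$ independent of $\varepsilon$.

A box with output $P$ contains its coordinatewise minimum $y$, and therefore $f(y)\ge-\varepsilon$. Every close point $x$ in this box satisfies $a\|x-y\|_1\le(2+b)\varepsilon$. Thus each box contains only a bounded number of close points. By (14), $16^qn^{9/5}\ge c'n^2$ for a constant $c'>0$, which proves the claim. □

## 5 Conclusions

The obstruction found by Klawonn and Klement comes from the operations max and min themselves, whatever the fuzzy sets are. For additive boundaries in $p\ge3$ variables and sufficiently small tolerance $\varepsilon$, a flat rule base needs $(\Theta(p))^p\ln(1/\varepsilon)$ rules, while a max–min network needs $\Theta(p\ln(1/\varepsilon))$ binary operations. In this range a hierarchy therefore saves a factor that is superexponential in the dimension, although it cannot make the solution exact.

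The two bounds in Theorem 6 still differ by a factor of order $3^pp^{10}$, and our proof gives no explicit value for $\varepsilon_0$. The fuzzy sets in Lemma 2 oscillate and are in general not normalized, so the construction describes what max–min rules can do in principle and is not meant as a linguistically interpretable design.
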